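# Adaptive Module Selection with Correlated Scores: Competing with the Optimal Policy in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study considers an examiner who searches for a pilot's lowest score among $M$ modules with jointly normal scores, choosing each module after seeing the earlier results. The same problem underlies Bayesian optimization and ranking and selection with correlated beliefs. For every mean vector and covariance matrix, and every fixed $\varepsilon>0$, we give a polynomial-time policy that uses $m^{O(\ln\ln M)}$ tests and comes within $\varepsilon\sigma\sqrt{\ln M}$ of the optimal adaptive policy with $m$ tests. Here $\sigma^2$ is the largest variance. If each module depends on at most $s$ skills, $(ms)^{O(1)}$ tests suffice. The guarantees hold even if our tests are noisy and the benchmark makes arbitrary noiseless linear measurements. A longer session is necessary: under the randomized exponential time hypothesis, $m^{1+c}$ tests do not suffice for some $c>0$. We also determine the adaptivity gap up to a constant factor.

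**Key words:** module design, Bayesian optimization, correlated normal beliefs, approximation algorithms

## 1. Background

Time in a Full Flight Simulator is scarce, so an assessment can include only $m$ of the $M$ available modules. The manuscript *Module Design for Pilots Training with Full Flight Simulator* (Anonymous n.d., hereafter MD) chooses these modules to minimize the expected lowest score. It models the scores as multivariate normal, with correlations caused by shared skills, and obtains a $1-1/e$ approximation from submodularity.

In MD, a pilot's session is fixed before it starts, and correlations serve to avoid redundant modules. Correlations also allow an examiner to use one score to decide where to look next.

Consider four modules with scores $70+(\pm g_1\pm g_2)/\sqrt2$, where $g_1,g_2$ are independent standard normal skills. Any three fixed modules have an expected lowest score of about $69.04$. An adaptive examiner can recover both skills from two tests and then test the weakest module, obtaining about $68.87$. With $r$ skills and $M=2^r$ modules, $r+1$ adaptive tests find the lowest score. A fixed session needs $M^{\Omega(1)}$ tests to obtain a constant fraction of that gain.

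Exploiting this advantage for a general covariance matrix presents two challenges. First, the optimal policy solves a dynamic program with $m$ stages and $M$ actions per stage. Second, a test can be valuable only because of the tests it leads to. The policy must therefore find a part of the pool that can be searched quickly, which need not contain the lowest score.

We address the first challenge by comparing every adaptive policy with policies that repeatedly test a batch and then discard most candidates. We address the second by constructing a family of candidate sets that contains a good sequence of such choices and is small enough to search. Table 1 lists the results.

**Table 1** Guarantees relative to the optimal adaptive policy with $m$ tests, for fixed $\varepsilon$

| Covariance | Tests | Time | Guarantee |
|---|---|---|---|
| Arbitrary | $m$, fixed in advance | polynomial | ratio $O(\sqrt{\min\{m,\ln M\}/\ln m})$ |
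| Arbitrary | $m^{O(\ln\ln M)}$ | polynomial | loss $\varepsilon\sigma\sqrt{\ln M}$ |
| Arbitrary | $m^{O(t)}$ | $M^{O((\ln M)^{1/t})}$ | loss $\varepsilon\sigma\sqrt{\ln M}$ |
| $s$ skills per module | $(ms)^{O(1)}$ | polynomial | loss $\varepsilon\sigma\sqrt{\ln M}$ |
| $m^{O(1)}$ skills per module | $m^{1+c}$ | $M^{O((\ln M)^c)}$ | ratio $(\ln M)^c$ is hard to attain |

The scale $\sigma\sqrt{\ln M}$ is the order of the largest possible gain from testing, and it is the order of the gain in the example above.

Section 2 discusses related works, and Section 3 defines the problem. Section 4 presents the algorithm and its guarantees. Section 5 constructs its oracles, Section 6 gives the lower bound, and Section 7 concludes. All proofs are in the Online Appendix.

## 2. Related works

We discuss two streams of research and the sources of our techniques.

**Simulation-based optimization** The knowledge-gradient policy for correlated normal beliefs is optimal for one measurement and in the limit of many, and it has a general additive suboptimality bound (Frazier et al. 2009). Xie et al. (2016) add correlated sampling. Bounds for GP-UCB and Thompson sampling compare a policy with the true best alternative (Srinivas et al. 2010, Russo and Van Roy 2016).

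The closest work in our regime is Wüthrich et al. (2021). They show that variants of expected improvement and UCB attain a fraction of order $\sqrt{\ln m/\ln M}$ of the expected maximum. That rate also appears in Theorem 1, but it vanishes even on pools that an optimal policy can search completely. To our knowledge, no efficient policy was known to come within $\varepsilon\sigma\sqrt{\ln M}$ of the optimal policy on every prior with a quasi-polynomial number of tests.

**Stochastic probing** For independent alternatives, the adaptivity gap is at most $e/(e-1)$ (Asadpour and Nazerzadeh 2016). The optimal policy admits approximation schemes (Fu et al. 2018, Segev and Singla 2021), and noisy versions admit constant-factor approximations (Guha and Munagala 2007). Correlated models have been studied with other objectives and distributions (Chawla et al. 2020, Ghuge et al. 2026). Jiang et al. (2017) prove hardness for active search with general binary labels. These results do not cover normal priors with arbitrary covariance.

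**Techniques** We use the transportation inequality of Talagrand (1996) and the nested simulation of Kearns et al. (2002). Our use of random walks to find small sets is inspired by Arora et al. (2015). The lower bound uses the theorem of Moshkovitz and Raz (2010) and the encoding of labelings as sparse linear combinations from Arora et al. (1997).

## 3. Problem formulation

The score vector $Y\sim\mathcal N(\theta,\Lambda)$ has known parameters, and $\Lambda$ may be singular. For a reference score $y_{\max}$, the *deficiency* on module $i$ is
$$X_i=y_{\max}-Y_i=\mu_i+\langle v_i,g\rangle ,$$
where $g$ is a standard normal vector of skills. Let $\sigma=\max_i|v_i|$, where $|\cdot|$ is the Euclidean norm. The utility of a fixed session in MD is $U(S)=\mathbb E\max_{i\in S}X_i$. Results about ratios assume $\mu\ge0$. Additive results allow any $\mu$.

An adaptive policy chooses each module using the earlier scores. Define
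$$\mathrm{OPT}_m=\sup\ \mathbb E\max\{X_{i_1},\dots,X_{i_m}\}$$
over these policies. We also use a stronger benchmark. Let $\mathrm{LIN}_m$ be the supremum of $\mathbb EX_A$ over policies that adaptively observe $m$ arbitrary linear functions of $g$ and then name a module $A$. Clearly $\mathrm{OPT}_m\le\mathrm{LIN}_m$.

Our policies only test modules, and they also finish by naming a module. A test of $j$ returns $X_j$ plus an independent $\mathcal N(0,\nu\sigma^2)$ error and may be repeated. The case $\nu>0$ is ranking and selection with correlated normal beliefs. When $\nu=0$, one further test of $A$ gives a session with utility at least $\mathbb EX_A$.

Inputs are rational. Observations and normal variates are handled to polynomially many bits, and we suppress the resulting exponentially small errors. The letters $c$ and $C$ denote positive absolute constants.

We first measure the value of adaptivity. Let $S_m$ start with a module of largest $\mu_i$ and repeatedly add an unselected module maximizing $\min_{j\in S}|v_i-v_j|$, as in Gonzalez (1985). For equal means, $\mathbb E(Y_j-Y_i)^+=|v_i-v_j|/\sqrt{2\pi}$, so this is the improvement-based oracle of MD.

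**THEOREM 1.** *Let $2\le m\le M$ and $G=\sqrt{\min\{m,\ln M\}/\ln m}$. Every instance satisfies $\mathrm{OPT}_m\le C\,G\,U(S_m)$. For every $m$ and $M$, some instance satisfies $\mathrm{OPT}_m\ge c\,G\max_{|S|=m}U(S)>0$.*

Adaptivity can thus gain an unbounded factor only when $M$ is superpolynomial in $m$. The remaining sections address this regime.

## 4. A Screening-Tree Algorithm for Correlated Scores

### 4.1. Screening Trees

Rescale so that $\sigma=1$, and put
$$n=m+1,\qquad \delta=\frac1{8n^3}.$$
Consider a finite rooted tree in which each node $u$ has a nonempty candidate set $T_u$ and a list of tests $H_u$. The root has all modules as candidates, and each list extends that of the parent. Let $\mu^u$ and $\Lambda^u$ be the conditional mean and covariance of $X$ given the outcomes of $H_u$. The matrix $\Lambda^u$ does not depend on those outcomes. For $j\in T_u$, define
$$N_u(j)=\{i\in T_u:|\Lambda^u_{ij}|\ge\delta\}.$$
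The tree is a **$(B,L)$-screening tree** if every node $u$ satisfies two conditions:

1. Each child $u'$ has $T_{u'}\subseteq T_u$ and $|T_{u'}|\le|T_u|/B$.
2. Each $N_u(j)$ is covered by the candidate sets of at most $L$ children.

Its depth is at most $R=\lfloor\ln M/\ln B\rfloor$.

A *tree policy* starts at the root. At node $u$, it completes the tests in $H_u$ and then either moves to a child or names a module in $T_u$. The best tree policy has value $V=\mathbb EV_{\rm root}$, where
$$V_u=\max\Big\{\max_{i\in T_u}\mu_i^u,\ \max_{u'\text{ child of }u}\mathbb E[V_{u'}\mid H_u]\Big\}.\tag{1}$$

### 4.2. The Algorithm

The algorithm builds the tree before any testing, using an oracle from Section 5. We take $B=\lceil(m/\varepsilon)^{C_1t/\varepsilon^2}\rceil$ for the general oracle and $B=\lceil(ms/\varepsilon)^{C_1/\varepsilon^2}\rceil$ for the skill-based oracle. The constant $C_1$ is sufficiently large.

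**Algorithm 1** Screening-Tree Search

1. If $m\le\varepsilon^2\ln M$, name a module of largest mean and stop.
2. If $M\le B$, test every module $\max\{1,\lceil2\nu/\varepsilon^2\rceil\}$ times, name one with the largest average, and stop.
3. Apply the oracle recursively to build a screening tree. Start at its root.
4. Complete the tests of the current node.
5. Evaluate (1) recursively, replacing each conditional expectation by an average of $\lceil C\ln^6M\rceil$ fresh simulations.
6. Take the action with the largest estimated value. If it is a move to a child, return to Step 4.

### 4.3. Performance Bounds

Our main result is the following.

**THEOREM 2.** *Let $m\ge2$, $M\ge3$ and $0<\varepsilon\le1$. For every $\mu$ and $\Lambda$, Algorithm 1 names a module $A$ with*
$$\mathbb EX_A\ \ge\ \mathrm{LIN}_m-\varepsilon\sigma\sqrt{\ln M}.$$

1. ***Arbitrary covariance:*** *For any integer $1\le t\le\lceil\ln\ln M\rceil$, it uses $(1+\nu)(m/\varepsilon)^{O(t/\varepsilon^2)}$ tests and time $M^{O((\ln M)^{1/t})}$. The time is polynomial for $t=\lceil\ln\ln M\rceil$.*
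2. ***Few skills per module:*** *Given vectors $v_i$ with at most $s$ nonzero entries each, it uses $(1+\nu)(ms/\varepsilon)^{O(1/\varepsilon^2)}$ tests and time $M^{O(1)}$.*

*The implied constants are absolute. Running times omit a factor polynomial in the input length, $1+\nu$ and $1/\varepsilon$.*

Part 2 places no restriction on the total number of skills. With more tests, the additive guarantee becomes multiplicative.

**COROLLARY 1.** *Fix $\varepsilon>0$, and let $\nu=0$ and $2\le m\le M$. A polynomial-time policy has utility at least $(1-\varepsilon)\mathrm{OPT}_m$ and uses $\exp\big(O_\varepsilon(\sqrt{\ln m\ln M}\,(\ln\ln M)^2)\big)$ tests.*

For polylogarithmic $m$, this is $M^{o(1)}$ tests, whereas a fixed session may need $M^{\Omega(1)}$. Both results rest on a comparison that holds for every screening tree.

**THEOREM 3.** *Let $\sigma=1$ and $\Gamma=2+16n^4L$. For every $(B,L)$-screening tree and every $0<\beta\le\sqrt n$,*
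$$\mathrm{LIN}_m\le V+\frac\beta2+\frac{(R+1)\ln\Gamma}{\beta}.$$

Each commitment to a child costs $(\ln\Gamma)/\beta$ and shrinks the pool by a factor $B$. The total loss is therefore small when $B$ is a large power of $\Gamma$.

## 5. Design of Branching Oracles

An oracle receives a candidate set $T$ and the parent's list of tests. It extends the list and returns the children's candidate sets. In this section $\Lambda$ denotes the covariance conditional on the current list.

### 5.1. General Oracle

Let $\eta=\delta^{4t}/(2t+2)$. While some $j\in T$ violates
$$\frac1{|T|}\sum_{i\in T}\Lambda_{ij}^2\le\frac\eta B,\tag{2}$$
the oracle appends a test of $j$ and updates $\Lambda$.

The sets $N_u(j)$ could now serve as children, but the tree might then have $M^R$ nodes. The next lemma gives a much smaller tree.

**LEMMA 1.** *Suppose (2) holds for every $j\in T$. Let $L=\lceil(4+4\ln M)/\eta\rceil$ and $\kappa=\lceil(\ln M)^{1/t}\rceil$, and suppose $B\ge L$. In polynomial time one can find a family $\mathcal D$ of at most $M^2$ nonempty subsets of $T$ that satisfies the two conditions of Section 4.1 and*
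$$\sum_{D\in\mathcal D}|D|^{\kappa+2}\le|T|^{\kappa+2}.\tag{3}$$

Inequality (3) bounds the number of nodes at every depth by $M^{\kappa+2}$.

### 5.2. Skill-based Oracle

For a skill $a$, let $T(a)=\{i\in T:v_{ia}\ne0\}$. Call $a$ *common* if $|T(a)|>|T|/B$. While some common skill $a$ and some $j\in T$ have conditional covariance satisfying $\mathrm{Cov}(g_a,X_j)^2\ge\delta^2/s$, the oracle appends a test of $j$. It returns the nonempty sets $T(a)$ of the other skills.

**LEMMA 2.** *This oracle appends at most $(1+\nu)s^2B/\delta^2$ tests and satisfies the conditions of Section 4.1 with $L=s/\delta^2$. Each candidate belongs to at most $s$ children.*

## 6. The Need for a Longer Session

The randomized exponential time hypothesis states that no bounded-error algorithm decides 3SAT formulas of size $N$ in time $2^{o(N)}$ (see Impagliazzo et al. 2001).

**THEOREM 4.** *Under this hypothesis, there is $c>0$ such that no policy with at most $m^{1+c}$ noiseless tests and running time $M^{O((\ln M)^c)}$ guarantees*
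$$\mathbb EX_A\ge\mathrm{OPT}_m/(\ln M)^c.$$
*This holds even for instances with $\mu=0$, at most $m^{O(1)}$ skills per module, $\Lambda\succeq m^{-O(1)}\sigma^2I$, and $\mathrm{OPT}_m\ge c\sigma\sqrt{\ln M}$.*

On these instances, Theorem 2 attains any fixed fraction below one of $\mathrm{OPT}_m$ in polynomial time with $m^{O(1)}$ tests. A polynomial increase in session length is thus necessary and sufficient for this class.

## 7. Conclusion

For every normal prior, an efficient policy can compete with the optimal adaptive policy at an almost polynomial cost in tests. The results are asymptotic. Their exponents are large, and they concern pools much larger than the session. For smaller pools, Theorem 1 supports the fixed sessions used in MD.

We have not removed the factor $\ln\ln M$ from the exponent for general covariances in polynomial time. A multiplicative guarantee with polynomially many tests also remains open.

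## References

Anonymous (n.d.) Module design for pilots training with Full Flight Simulator. Manuscript submitted to *Operations Research*.

Arora S, Babai L, Stern J, Sweedyk Z (1997) The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.* 54(2):317–331.

Arora S, Barak B, Steurer D (2015) Subexponential algorithms for unique games and related problems. *J. ACM* 62(5):42.

Asadpour A, Nazerzadeh H (2016) Maximizing stochastic monotone submodular functions. *Management Sci.* 62(8):2374–2391.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press).

Chawla S, Gergatsouli E, Teng Y, Tzamos C, Zhang R (2020) Pandora's box with correlations: Learning and approximation. *Proc. FOCS*.

Frazier P, Powell W, Dayanik S (2009) The knowledge-gradient policy for correlated normal beliefs. *INFORMS J. Comput.* 21(4):599–613.

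Fu H, Li J, Xu P (2018) A PTAS for a class of stochastic dynamic programs. *Proc. ICALP*.

Ghuge R, Moondra J, Singh M (2026) Stochastic function certification with correlations. arXiv:2604.02611.

Gonzalez TF (1985) Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38:293–306.

Guha S, Munagala K (2007) Approximation algorithms for budgeted learning problems. *Proc. STOC*.

Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63(4):512–530.

Jiang S, Malkomes G, Converse G, Shofner A, Moseley B, Garnett R (2017) Efficient nonmyopic active search. *Proc. ICML*.

Kearns M, Mansour Y, Ng AY (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49:193–208.

Moshkovitz D, Raz R (2010) Two-query PCP with subconstant error. *J. ACM* 57(5):29.

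Russo D, Van Roy B (2016) An information-theoretic analysis of Thompson sampling. *J. Machine Learning Res.* 17(68):1–30.

Segev D, Singla S (2021) Efficient approximation schemes for stochastic probing and prophet problems. *Proc. EC*.

Srinivas N, Krause A, Kakade S, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *Proc. ICML*.

Talagrand M (1996) Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6(3):587–600.

Wüthrich M, Schölkopf B, Krause A (2021) Regret bounds for Gaussian-process optimization in large domains. *Proc. NeurIPS*.

Xie J, Frazier PI, Chick SE (2016) Bayesian optimization via simulation with pairwise sampling and correlated prior beliefs. *Operations Research* 64(2):542–559.

# Online Appendix

## EC.1. Gaussian Facts

We include test errors among the coordinates of $g$, so every test is a linear measurement. Unused coordinates let us pad a policy with dummy measurements.

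**(G1)** Orthonormalize a policy's successive measurement directions to obtain $w_1,w_2,\dots$. The *innovations* $\zeta_k=\langle w_k,g\rangle$ are independent standard normal variables. Given the history, $g$ has mean $\hat g=\sum_k\zeta_kw_k$ and is standard normal on the orthogonal complement of the measured directions. This follows by induction, since $w_k$ is determined before $\zeta_k$ is observed. After $m$ measurements, $\mathbb E|\hat g|\le\sqrt m$.

**(G2)** We use three standard inequalities (Boucheron et al. 2013).

- The expected maximum of $k$ centered sub-Gaussian variables with variance proxy $\rho^2$ is at most $\rho\sqrt{2\ln k}$.
- If $k$ vectors have pairwise distances at least $\rho$, then $\mathbb E\max_i\langle v_i,g\rangle\ge c\rho\sqrt{\ln k}$ (Sudakov).
- If $f$ is 1-Lipschitz, then $\mathbb Ee^{a(f(g)-\mathbb Ef(g))}\le e^{a^2/2}$ for all real $a$.

**(G3)** Let $\zeta$ be standard normal in $\mathbb R^k$, and let $Q$ have finite relative entropy $\mathrm{KL}(Q)$ with respect to its law. There is a map $\mathcal T$, whose $i$th coordinate depends only on its first $i$ arguments, such that
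$$\mathcal T(\zeta)\sim Q,\qquad\mathbb E|\mathcal T(\zeta)-\zeta|^2\le2\,\mathrm{KL}(Q).$$
This is the coupling in Talagrand (1996). It applies the one-dimensional inequality to successive conditional quantile maps and sums by the chain rule for relative entropy.

## EC.2. Proof of Theorem 1

*Proof.* Let $p(i)$ be a nearest member of $S_m$ to $i$, and let $\rho=\max_i|v_i-v_{p(i)}|$. The members of $S_m$ are pairwise at distance at least $\rho$. Hence
$$W:=\mathbb E\max_{i\in S_m}\langle v_i,g\rangle\ge c\rho\sqrt{\ln m}.$$
Since $\mu\ge0$, we have $U(S_m)\ge\max\{W,\max_i\mu_i\}$. For a module $A$ chosen after $m$ tests, (G1) and (G2) give
$$\mathbb EX_A\le\max_i\mu_i+W+\mathbb E\langle v_A-v_{p(A)},g\rangle\le2U(S_m)+\rho\min\{\sqrt m,\sqrt{2\ln M}\}.$$
This proves the upper bound.

For the lower bound, let $r=\min\{m-1,\lfloor\log_2M\rfloor\}$. Take $\mu=0$ and the vectors $\{\pm r^{-1/2}\}^r$, repeated as needed. Testing $r$ linearly independent modules reveals $g$. One more test gives expected utility $\mathbb E\|g\|_1/\sqrt r=\sqrt{2r/\pi}$. Every fixed session has utility at most $\sqrt{2\ln m}$. ∎

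## EC.3. Proof of Theorem 3

At node $u$, call a policy *admissible* if it makes at most $n$ further linear measurements and names a module $A$ with $v_A$ in the span of these measurements and $H_u$. Define
$$F_u=\sup_{\text{admissible}}\mathbb E\big[e^{\beta X_A}\mathbb I\{A\in T_u\}\mid H_u\big].$$
Deterministic policies suffice. Describing policies through their innovations shows that $F_u$ is a supremum of continuous functions of $\mu^u$, so it is measurable.

**LEMMA EC.1.** *At every node,*
$$F_u\le\Gamma\max\Big\{\max_{i\in T_u}e^{\beta\mu_i^u},\ \max_{u'\text{ child of }u}\mathbb E[F_{u'}\mid H_u]\Big\}.$$

*Proof.* Condition on $H_u$ throughout. Let $v_i^u$ be the component of $v_i$ orthogonal to the tests in $H_u$, so that $\Lambda_{ij}^u=\langle v_i^u,v_j^u\rangle$. Put $\gamma=\sqrt{2\delta}=1/(2n^{3/2})$.

**(a) Covering the modules affected by one measurement.** Let $w$ be a unit vector orthogonal to $H_u$, and let
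$$D(w)=\{i\in T_u:|\langle v_i,w\rangle|\ge\gamma\}.$$
Choose a maximal $J\subseteq D(w)$ with $|\Lambda_{ij}^u|<\delta$ for distinct $i,j\in J$. With suitable signs,
$$\gamma^2|J|^2\le\Big|\sum_{j\in J}\pm v_j^u\Big|^2\le|J|+\delta|J|^2,$$
so $|J|\le1/\delta$. Each $j\in J$ belongs to $N_u(j)$, because $\Lambda_{jj}^u\ge\gamma^2$. By maximality, $D(w)\subseteq\bigcup_{j\in J}N_u(j)$. Thus at most $L/\delta$ children cover $D(w)$.

**(b) Splitting by the first relevant measurement.** Fix an admissible policy, with orthonormal directions $w_1,\dots,w_n$ and innovations $\zeta$. Then
$$X_A=\mu_A^u+\sum_{l=1}^n\langle v_A,w_l\rangle\zeta_l .$$
Since $\beta\gamma\le1/(2n)$, (G2) gives
$$\mathbb Ee^{\beta\gamma\|\zeta\|_1}\le\exp(n\beta\gamma+n\beta^2\gamma^2/2)\le e^{5/8}<2.\tag{EC.1}$$
On $\{A\in T_u\}$, let $\tau$ be the first $k$ with $A\in D(w_k)$. If there is no such $k$, then $X_A\le\mu_A^u+\gamma\|\zeta\|_1$. That case contributes at most $2\max_{i\in T_u}e^{\beta\mu_i^u}$.

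**(c) The contribution of $\tau=k$.** Fix values $z$ for the first $k-1$ innovations. These determine $w_1,\dots,w_k$ and the set
$$D_z=D(w_k)\setminus\bigcup_{l<k}D(w_l).$$
Define a new admissible policy. It measures $w_1,\dots,w_{k-1}$, replaces their outcomes by $z$, and continues as the original policy would. Its output $A_z$ and its later directions depend only on $\zeta_k,\dots,\zeta_n$. The same is true of
$$\bar X=\mu_{A_z}^u+\sum_{l\ge k}\langle v_{A_z},w_l\rangle\zeta_l .$$
Given $z$, the original policy's contribution on $\{\tau=k\}$ is at most
$$e^{\beta\gamma\|z\|_1}\,\mathbb E\big[e^{\beta\bar X}\mathbb I\{A_z\in D_z\}\big].$$
Under the new policy, $X_{A_z}-\bar X$ has mean zero given $\zeta_k,\dots,\zeta_n$. Jensen's inequality and part (a) give
$$\mathbb E\big[e^{\beta\bar X}\mathbb I\{A_z\in D_z\}\big]\le\mathbb E\big[e^{\beta X_{A_z}}\mathbb I\{A_z\in D_z\}\big]\le\frac L\delta\max_{u'}\mathbb E[F_{u'}\mid H_u].$$
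The last step uses that the new policy remains admissible after conditioning on $H_{u'}$. If $u$ has no children, $D_z$ is empty and the contribution is zero.

Average over $z$ using (EC.1), and sum over $k$. The total coefficient is $2+2nL/\delta=\Gamma$. ∎

**LEMMA EC.2.** *Suppose a deterministic tree policy stops at node $u$ and names $A$, and let $Z=\mu_A^u$. Then $\beta^{-1}\ln\mathbb Ee^{\beta Z}\le V+\beta/2$.*

*Proof.* Pad the innovations to a fixed length. Then $Z(\zeta)=\mu_A+\langle b,\zeta\rangle$, where $b$ depends only on $(u,A)$ and $|b|\le1$. Let $Q$ have density $e^{\beta Z}/\mathbb Ee^{\beta Z}$ with respect to the standard normal law. Then
$$\beta^{-1}\ln\mathbb Ee^{\beta Z}=\mathbb E_QZ-\mathrm{KL}(Q)/\beta.$$
Construct a second tree policy that transforms its innovations $\zeta$ into $\zeta'=\mathcal T(\zeta)$ and makes the first policy's decisions for $\zeta'$. By (G3), this can be done sequentially. Its terminal conditional mean is
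$$\mu_A+\langle b,\zeta\rangle\ge Z(\zeta')-|\zeta-\zeta'|.$$
Therefore
$$V\ge\mathbb E_QZ-\sqrt{2\,\mathrm{KL}(Q)}\ge\mathbb E_QZ-\mathrm{KL}(Q)/\beta-\beta/2.\qquad∎$$

*Proof of Theorem 3.* A benchmark policy becomes admissible once it also measures $X_A$. Jensen's inequality gives $e^{\beta\,\mathrm{LIN}_m}\le\mathbb EF_{\rm root}$. Consider the tree policy that takes a maximizing action on the right side of Lemma EC.1. It visits at most $R+1$ nodes, so $\mathbb EF_{\rm root}\le\Gamma^{R+1}\mathbb Ee^{\beta Z}$. Now apply Lemma EC.2. ∎

## EC.4. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $p(D)=|D|/|T|$. Form a bipartite graph on two copies of $T$, joining left vertex $j$ to right vertex $i$ when $i\in N_u(j)$. Each round below outputs one set and deletes some edges. Let $\mathcal E\ne\emptyset$ be the edges remaining at the start of a round. We ignore isolated vertices.

**(a) Pruning.** Temporarily remove, for as long as possible, any right vertex of degree below $|\mathcal E|/(4|T|)$ and any left vertex that retains less than a quarter of its degree in $\mathcal E$. Each type of removal accounts for at most $|\mathcal E|/4$ edges. At least half of the edges therefore survive.

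Let $P$ be the simple random walk on the surviving graph. On each side, let $\pi$ be the distribution proportional to degree. Every set $D$ of surviving right vertices satisfies
$$p(D)\le4\pi(D).\tag{EC.2}$$

**(b) Choosing a center.** Let $\phi_i=v_i^u\otimes v_i^u$. Then $|\phi_i|\le1$ and $\langle\phi_i,\phi_j\rangle=\Lambda_{ij}^2$. Regard $\phi$ as a vector-valued function on the right side. For each left vertex $j$, we have $\langle(P\phi)(j),\phi_j\rangle\ge\delta^2$. Hence
$$\langle\phi,P^2\phi\rangle_\pi=\|P\phi\|_\pi^2\ge\delta^4.$$
The operator $P^2$ is self-adjoint and positive semidefinite in $L^2(\pi)$, and $\|\phi\|_\pi\le1$. Jensen's inequality for its spectral measure gives $\langle\phi,P^{2t}\phi\rangle_\pi\ge\delta^{4t}$. Thus some right vertex $o$, found by enumeration, satisfies
$$(P^{2t}f)(o)\ge\delta^{4t},\qquad\text{where }f(i)=\Lambda_{io}^2\in[0,1].$$

**(c) Choosing a set.** Let $S_0$ be the set of surviving right vertices with $f\ge\eta$. Alternating between the two sides, define
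$$S_{k+1}=\{x:P(x,S_k)\ge\eta\}.$$
By (2), $p(S_0)\le1/B$. Counting edges gives $\pi(S_{k+1})\le\pi(S_k)/\eta$. By induction, $P^kf\le(k+1)\eta$ outside $S_k$. Since $\delta^{4t}>(2t+1)\eta$, we have $o\in S_{2t}$. In particular, $S_0,\dots,S_{2t}$ are all nonempty.

We claim that some $0\le k<t$ satisfies
$$p(S_{2k})\le1/B\quad\text{and}\quad\pi(S_{2k+1})\ge p(S_{2k})^{\kappa+1}.\tag{EC.3}$$
Otherwise, (EC.2) and $B\ge4/\eta$ give, successively for $k=0,\dots,t-1$,
$$p(S_{2k+2})\le\frac4\eta\,\pi(S_{2k+1})\le\frac4\eta\,p(S_{2k})^{\kappa+1}\le p(S_{2k})^\kappa .$$
Then $p(S_{2t})\le B^{-\kappa^t}<1/M$, contradicting $o\in S_{2t}$.

For such a $k$, output $D=S_{2k}$. Permanently delete from $\mathcal E$ the edges between $D$ and $J=S_{2k+1}$, and restore the pruned vertices. Every round deletes an edge, so there are at most $M^2$ rounds.

**(d) Counting.** Whenever $j\in J$, it loses at least a fraction $\eta/4$ of its remaining edges. This happens at most $1+4\ln M/\eta\le L$ times, and the corresponding sets cover $N_u(j)$.

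By (EC.3), a round deletes at least a fraction $\eta\,p(D)^{\kappa+1}/2$ of the remaining edges. The sum of the deleted fractions is at most the harmonic sum $\sum_{i\le M^2}1/i\le1+2\ln M$. Therefore
$$\sum_{D\in\mathcal D}p(D)^{\kappa+2}\le\frac{2(1+2\ln M)}{\eta B}\le1.\qquad∎$$

*Proof of Lemma 2.* There are at most $sB$ common skills, each with conditional variance at most one. Each appended test reduces the sum of these variances by at least $\delta^2/(s(1+\nu))$. This bounds the number of tests.

At termination, $\Lambda_{ij}^u=\langle v_i,v_j^u\rangle$ and $(v_j^u)_a=\mathrm{Cov}(g_a,X_j\mid H_u)$. Since $\|v_i\|_1\le\sqrt s$, each $i\in N_u(j)$ depends on a skill $a$ with $(v_j^u)_a^2\ge\delta^2/s$. There are at most $s/\delta^2$ such skills, and none is common. Their children cover $N_u(j)$. The remaining claims follow from the definition of the children. ∎

## EC.5. Proofs of Theorem 2 and Corollary 1

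**LEMMA EC.3.** *Suppose $1\le R\le\ln M$ and each node has at most $M^2$ children. With $K=\lceil C\ln^6M\rceil$ simulations per expectation, Steps 4–6 achieve expected value at least $V-1$.*

*Proof.* By induction, $V_u$ is a 1-Lipschitz function of $\mu^u$ in the maximum norm. Given $H_u$, the increment $\mu^{u'}-\mu^u$ is the image of a standard normal vector under a fixed matrix whose rows have norm at most one. By (G2), the average of $K$ exact samples of $V_{u'}$ has error at most $C'\sqrt{q/K}$ in $L^q$.

Take $q=\lceil2R\ln M\rceil$, so that $(M^2)^{1/q}\le e^{1/R}$. Let $a_l$ be the supremum, over states at depth $l$, of the $L^q$ norm of the largest error among the estimated action values. Then $a_R=0$, and Minkowski's inequality gives
$$a_l\le e^{1/R}\big(a_{l+1}+C'\sqrt{q/K}\big).$$
Thus $a_l\le eRC'\sqrt{q/K}$. A decision at depth $l$ loses at most $2a_l$ in expectation. The total loss is at most $2eR^2C'\sqrt{q/K}$, which is at most one for large $C$. ∎

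*Proof of Theorem 2.* Let $\sigma=1$ and $\beta=\varepsilon\sqrt{\ln M}$. Step 1 is correct because $\mathrm{LIN}_m\le\max_i\mu_i+\sqrt m$ by (G1). In Step 2, the averaged errors have variance at most $\varepsilon^2/2$. Hence $\mathbb EX_A\ge\mathbb E\max_iX_i-\beta$ by (G2), and the number of tests is within the stated bounds.

Now suppose $\ln M<m/\varepsilon^2$ and $B<M$. Then $\Gamma\le(m/\varepsilon)^{O(t)}$ in part 1, and $\Gamma\le(ms)^{O(1)}$ in part 2. For large $C_1$,
$$B\ge\max\{L,K\},\qquad\ln B\ge8\varepsilon^{-2}\ln\Gamma.$$
It follows that $4\le\beta\le\sqrt n$ and $R+1\le2\ln M/\ln B$. By Theorem 3 and Lemma EC.3, the loss is at most $\beta/2+\beta/4+1\le\beta$.

Each test appended by the general oracle reduces the average conditional variance on $T$ by more than $\eta/((1+\nu)B)$. A node therefore adds at most $(1+\nu)B/\eta$ tests. Lemma 2 gives the corresponding bound for the skill-based oracle. Multiplying by $R+1\le1+m/\varepsilon^2$ gives the stated numbers of tests.

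Each depth has at most $M^{\kappa+2}$ nodes in part 1, by (3). It has at most $Ms^R\le M^2$ nodes in part 2, because $s\le B$. One execution of Step 5 evaluates any given node at most $K^R\le B^R\le M$ times. This gives the running times. Finally, $\kappa\le3$ when $t=\lceil\ln\ln M\rceil$. ∎

*Proof of Corollary 1.* First test $S_k$ with $k=\lceil\exp\sqrt{\ln m\ln M}\rceil$. Let $\rho$ be its covering radius. All conditional standard deviations are now at most $\rho$, and $U(S_k)\ge c\rho\sqrt{\ln k}$ by Section EC.2.

Apply Theorem 2 to the conditional distribution, with $t=\lceil\ln\ln M\rceil$ and accuracy $c\varepsilon\sqrt{\ln k/\ln M}$, and test the named module. We may assume $c\varepsilon\le1$. Extra information cannot reduce the expected benchmark value, so the resulting utility $\mathcal U$ satisfies
$$\mathcal U\ge\mathrm{OPT}_m-\varepsilon U(S_k)\ge\mathrm{OPT}_m-\varepsilon\,\mathcal U.$$
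Hence $\mathcal U\ge(1-\varepsilon)\mathrm{OPT}_m$. Substituting the accuracy into Theorem 2 gives the number of tests. ∎

## EC.6. Proof of Theorem 4

A *projection game* is a bipartite graph with edge set $E$, a label alphabet for each side, and a map $\pi_e$ for each edge $e=(a,b)$. A labeling $\phi$ satisfies $e$ if $\pi_e(\phi(a))=\phi(b)$. The value of the game is the largest fraction of edges satisfied by one labeling. We use the main theorem of Moshkovitz and Raz with error $N^{-\alpha}$.

**LEMMA EC.4 (Moshkovitz and Raz (2010)).** *There is $C_0$ such that the following holds for every sufficiently small fixed $\alpha>0$ and large $N$. A 3SAT formula of size $N$ reduces to a projection game with at most $N^{1+C_0\alpha}$ edges and alphabets of size at most $2^{N^{C_0\alpha}}$, in time polynomial in these bounds. The value is one if the formula is satisfiable and at most $N^{-\alpha}$ otherwise.*

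### EC.6.1. Construction

Let $r$ be the smallest perfect square that is at least $N^{1-\alpha}$, and put
$$d=\lceil N^{(2C_0+1)\alpha}\rceil,\qquad m=rd+1,\qquad k_0=\lfloor dN^{\alpha/2}/3\rfloor.$$
Fix $\alpha$ small enough that $d\le r^{1/10}$. Let $\lambda=N^{-C_2}$ for a sufficiently large integer $C_2$.

Duplicating all edges equally if necessary, assume $|E|\ge d$. Partition $E$ into $d$ nonempty blocks of size at most $2|E|/d$, indexed by $x\in\mathbb Z_d$. The endpoints in a block have at most $2^{4r}$ labelings. A *check* is a triple $q=(e,x,y)$, where $e=(a,b)$ is an edge, $a$ occurs in block $x$, and $b$ occurs in block $y$. We allow $x=y$.

Take a complete binary tree of depth $r$. All skills below are independent standard normal variables. Each internal node $z$ has a skill $G_z$. Each leaf $l$ gives a module
$$X_l=\frac1{\sqrt r}\sum_{z\text{ above }l}s_z(l)\,G_z+\xi_l,$$
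where $s_z(l)=\pm1$ records the child of $z$ leading to $l$.

Each internal node $z$ also has its own skills $W_x$ and $Z_{q,\tau}$, with $\tau$ ranging over the right alphabet. For every block $x$ and labeling $\phi$ of its endpoints, it has a *diagnostic module*
$$X_{z,x,\phi}=\lambda\Big[W_x-W_{x+1}+\sum_{q=(e,x,\cdot)}Z_{q,\pi_e(\phi(a))}-\sum_{q=(e,\cdot,x)}Z_{q,\phi(b)}+\lambda G_z+\lambda\xi_{z,x,\phi}\Big].$$
The instance has size $2^{O(r)}$, with $\ln M=\Theta(r)$ and $\sigma^2=2$. Every module depends on $m^{O(1)}$ skills, and $\Lambda\succeq\lambda^4I$.

### EC.6.2. Satisfiable Formulas

At node $z$, test the $d$ diagnostic modules given by a satisfying labeling. The $W$ and $Z$ terms cancel in their sum, which reveals $G_z$ with independent normal error of variance $1/d$. Move to the child indicated by its sign. The signed skill has expectation at least $1/\sqrt\pi$. Repeating this along the path and testing the final leaf gives
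$$\mathrm{OPT}_m\ge\sqrt{r/\pi}.\tag{EC.4}$$

### EC.6.3. Unsatisfiable Formulas

**LEMMA EC.5.** *For any set of at most $k_0$ diagnostic modules at $z$, there is a vector orthogonal to their loading vectors that has coordinate one on $G_z$. Its other nonzero coordinates lie on the $W$ and $Z$ skills of $z$ and have norm at most $\lambda d\sqrt{d+k_0}$.*

*Proof.* Say that a check $(e,x,y)$ is covered if the set contains modules $(x,\phi)$ and $(y,\phi')$ with $\pi_e(\phi(a))=\phi'(b)$. Suppose all checks are covered. Let $k_x\ge1$ be the number of selected modules from block $x$.

For each vertex, choose a block containing it with smallest $k_x$. Independently of the other vertices, take its label from a uniformly random selected module of that block. An edge in block $x$ is satisfied with probability at least $k_x^{-2}$. The average of $k_x$ over edges is at most $2k_0/d$. By Jensen's inequality, the game has value at least $(d/2k_0)^2>N^{-\alpha}$, a contradiction.

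So some check $q=(e,x,y)$ is uncovered. Put $-d\lambda$ on $Z_{q,\tau}$ for each $\tau=\pi_e(\phi(a))$ with $(x,\phi)$ selected. Choose the $W$ coordinates in $[0,d\lambda]$ so that their cyclic difference is $(d-1)\lambda$ at $x$ and $-\lambda$ elsewhere. Put one on $G_z$ and zero on all remaining coordinates.

Since $q$ is uncovered, the second sum in every selected module vanishes. The bracket equals $(d-1)\lambda-d\lambda+\lambda=0$ in block $x$, and $-\lambda+\lambda=0$ in every other block. ∎

**LEMMA EC.6.** *For $2\le K\le r^2$, every policy with $K$ tests satisfies*
$$\mathbb EX_A\le C\sqrt{\ln N}\Big(K^{1/3}+\frac K{k_0\sqrt r}\Big).$$

*Proof.* We may assume that no test is repeated. Put $h=\lceil K^{1/3}\rceil$, and add two kinds of observations to the history:

1. Just before the $(k_0+1)$st diagnostic test at $z$, reveal $G_z$.
2. Just after the $h$th test of a leaf below $z$, let $z$ point to a child whose subtree contains at least half of those leaves. Then reveal $G_z$. Process ancestors first.

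Rule 1 applies at most $K/k_0$ times, and there are at most $3Kr$ observations in total. Hats will denote current conditional means. By (G1), $|\hat g|$ never exceeds its final value $\chi$, and $\mathbb E\chi\le\sqrt{3Kr}$.

The private terms $\xi_l$ of successively tested leaves are independent standard normal variables. Let $\xi^*$ be their largest absolute value, and let $\Xi$ be the largest conditional expectation of $\xi^*$ over all times. Doob's inequality gives $\mathbb E\Xi\le2\|\xi^*\|_2\le C\sqrt{\ln N}$. At all times $|\hat\xi_l|\le\Xi$ for every leaf, since untested leaves have $\hat\xi_l=0$.

**(a) Unrevealed skills.** While $G_z$ is unrevealed, at most $k_0$ of its diagnostic modules and at most $h$ leaves below it have been tested. Extend the vector of Lemma EC.5 by putting $-s_z(l)/\sqrt r$ on $\xi_l$ for each of these leaves. The extended vector is orthogonal to every observed direction, and hence to $\hat g$. Therefore
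$$|\hat G_z|\le\Delta:=\lambda d\sqrt{d+k_0}\,\chi+h\,\Xi/\sqrt r.$$

**(b) Revealed skills.** Let $I'_z$ and $I_z$ be the changes in $\hat G_z$ when rules 1 and 2, respectively, are applied to $z$. Set a change to zero if the rule is never applied. Given the past, each change is centered normal with variance at most one. By part (a), the final conditional means satisfy
$$|\hat G_z-I'_z-I_z|\le\Delta.$$
For $i\le Kr$ and $k\le r$, start at the $i$th node processed by rule 2 and follow pointers through at most $k$ nodes. Let $D_{i,k}$ be the sum of their $I_z$, each signed by its pointer. Missing terms are zero.

A node's membership in this chain and its sign are both known before $I_z$ is observed. Thus $D_{i,k}$ is a martingale sum with at most $k$ nonzero terms, and it is sub-Gaussian with variance proxy $k$. Let $\Psi$ be the maximum of all $|D_{i,k}|/\sqrt k$ and all $|I'_z|$. Then $\mathbb E\Psi\le C\sqrt{\ln N}$.

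**(c) The named module.** Suppose $A$ is a leaf. The nodes above $A$ that have pointers form an initial segment of its path. Whenever the path goes against a pointer, it leaves behind at least $h/2$ tested leaves. These sets of leaves are disjoint, so this happens at most $2K/h$ times.

The segment therefore splits into at most $4K/h+1$ pieces, each of which follows pointers or is a single node. By the Cauchy–Schwarz inequality,
$$\sum_{z\text{ above }A}s_z(A)I_z\le\Psi\sqrt{(4K/h+1)\,r}.$$
The $I'_z$ contribute at most $\Psi K/k_0$ to the corresponding sum. Hence
$$\hat X_A\le\Xi+\sqrt r\,\Delta+\Psi\Big(\sqrt{4K/h+1}+\frac K{k_0\sqrt r}\Big).$$
If $A$ is diagnostic, then $\hat X_A\le|v_A|\chi\le\lambda N^{O(1)}\chi$. For large $C_2$, the terms containing $\lambda$ have expectation at most one. Taking expectations proves the lemma. ∎

### EC.6.4. Completing the Proof

Choose $c>0$ sufficiently small relative to $\alpha$. Then $K=\lfloor m^{1+c}\rfloor$ satisfies $K\le\min\{r^{6/5},mN^{\alpha/4}\}$. For an unsatisfiable formula, Lemma EC.6 bounds the value of every policy by
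$$C\sqrt{\ln N}\,\big(r^{2/5}+\sqrt r\,N^{-\alpha/4}\big)=o(r^{1/2-c}).$$
For a satisfiable formula, (EC.4) shows that the instance has all the properties listed in the theorem. A policy with the stated guarantee then has value $\Omega(r^{1/2-c})$.

Simulate this policy, stopping it and naming a fixed module if it exceeds its time or test allowance. Since $\mathbb EX_A^2\le\mathbb E\max_iX_i^2=O(r)$, polynomially many runs in $r$ distinguish the two cases with bounded error. The total time is $2^{O(r^{1+c})}=2^{o(N)}$, because $c<\alpha$. This contradicts the randomized exponential time hypothesis. ∎
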